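# EXTRAPOLATION IN BARRIER FUNCTION METHODS WITH FEW FACTORIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear or convex quadratic program with $m$ inequality constraints, the standard path-following methods use order $\sqrt m$ different Newton matrices to halve the barrier parameter. We show that one matrix is enough, with only a polylogarithmic increase in the number of linear solves. From a point in a wide neighbourhood of the barrier trajectory, a nonlinear extrapolation divides the parameter by any $\rho\ge1$ using one factorization and $O(\sqrt{m\rho}\log^2(2m\rho))$ solves. No non-degeneracy assumption is needed. For that one factorization, with $n\le m/2$ variables and $\rho\ge20$, order $\min\{n,\sqrt{m\rho}\}$ solves are necessary, even for randomized methods.

If the constraint matrix has rank $d$ and leverage scores are estimated at each factorization, then the duality gap at a point of the trajectory can be reduced by a factor $\varepsilon$ with $O(\log(2m)\log(2m/\varepsilon))$ factorizations and $O(\sqrt d\log^4(2m)\log(2m/\varepsilon))$ solves. Thus the Lee–Sidford bound on the number of solves is attained with polylogarithmically many matrices. Arithmetic is exact, and auxiliary work on stored vectors is counted separately.

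## 1. Introduction

We study the convex quadratic program

$$\min\ f(x)=\tfrac12x^TQx+c^Tx\quad\text{subject to}\quad g(x)=Ax-b\ge0. \tag{1.1}$$

Here $x\in\mathbb R^n$, $Q$ is symmetric positive semidefinite, $A$ has non-zero rows $a_1^T,\dots,a_m^T$, and $Q+A^TA$ is non-singular. Linear programming is the case $Q=0$. We write $d\le m$ for a known upper bound on the rank of $A$.

The minimizers of the barrier function $f(x)-r\sum_i\log g_i(x)$, together with their multipliers, form the *trajectory*

$$Qx+c=A^Tu,\qquad u_ig_i(x)=r,\quad i=1,\dots,m. \tag{1.2}$$

When $u$ is eliminated, the Jacobian of (1.2) reduces to a *Newton matrix*

$$H=Q+A^TDA,\qquad D=\operatorname{diag}(D_1,\dots,D_m)>0, \tag{1.3}$$

with $D_i=u_i/g_i(x)$.

DEFINITION. A *pair* is a solution $(x,u)$ of $Qx+c=A^Tu$. It is *feasible* if $g(x)\ge0$ and $u\ge0$, and *interior* if these inequalities are strict. Its *gap* is $u^Tg(x)$.

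The gap of a feasible pair bounds the error in $f(x)$. On the affine space of pairs the gap equals $x^TQx+c^Tx-b^Tu$, so it is convex. For any two pairs, $(u-u')^T(g-g')=(x-x')^TQ(x-x')\ge0$, and hence

$$u^Tg'+u'^Tg\le u^Tg+u'^Tg'. \tag{1.4}$$

DEFINITION. A *factorization* is the Cholesky factorization of a matrix (1.3). A *solve* consists of a bounded number of triangular substitutions with a factor already computed, and a bounded number of products of vectors with $A$, $A^T$ and $Q$. Our methods have no other access to $A$ or $Q$.

A factorization usually costs much more than a solve. Extrapolation exploits this, since each further derivative of the trajectory costs only one solve. Jittorntrum and Osborne [8] asked how many stages of extrapolation are useful. They related the answer for polynomial extrapolation to a measure of degeneracy, which is unbounded even in fixed dimension. We ask what can be obtained from one factorization when the extrapolation may be nonlinear.

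The classical methods [15, 18] take $O(\sqrt m)$ steps to halve $r$, each with a new matrix. Power series and multiple corrector methods [7, 16] reuse factorizations, but their guarantees do not improve on this count. For one predictor–corrector method the count is known to be essentially sharp [17]. For linear programs, Lee and Sidford [12] replaced $\sqrt m$ by $\sqrt d$ up to logarithmic factors, again with a new matrix at every step. At the other extreme, the partial updating of Karmarkar [10] can be run with one factorization per halving, but it then needs a solve for each of $O(m)$ rank-one changes. The work in [4, 13, 20] concerns a different measure, the total arithmetic when the matrices are available explicitly.

We prove three results.

(i) One factorization and about $\sqrt{m\rho}$ solves divide $r$ by $\rho$, within a wide neighbourhood of the trajectory (Theorem 2.2).

(ii) When leverage scores are estimated at each factorization, $O(\log(2m/d))$ factorizations and about $\sqrt d$ solves suffice for each halving of the gap, after a logarithmic number of initial phases. On the trajectory, if $m$ and $1/\varepsilon$ are polynomial in $d$, a bounded number of factorizations and $O(d^{1/2+\eta})$ solves suffice in total, for any fixed $\eta>0$ (Theorem 3.1 and its Corollary).

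(iii) For $m\ge2n$ and $\rho\ge20$, the bound in (i) is optimal for that factorization up to logarithmic factors, until it reaches the trivial bound $n$ (Theorem 4.1).

We know of no earlier method which combines polylogarithmically many factorizations with about $\sqrt m$, or $\sqrt d$, solves.

The closest earlier technique is that of Karmarkar, O'Carroll and Sidford [9] for matrix games. They improve a low-rank model whenever a step fails, and charge the failures to a norm of the locally rescaled matrix. We use that idea, together with steps confined to a ball as in [2]. For general games their method takes about $\varepsilon^{-2/3}$ matrix–vector products, and Kornowski and Shamir [11] showed that deterministic methods cannot do better. That rate would correspond here to $m^{2/3}$. We obtain the exponent $1/2$ from the Gram structure of $AH^{-1}A^T$ and a maximal inequality for the iterates.

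We make no claim about the best total running time or about practical performance. The auxiliary work is described in Remark 2.1.

## 2. On extrapolation from a single factorization

For a Newton matrix (1.3) put $\sigma_i(D)=(a_i^TH^{-1}a_i)^{1/2}$. These numbers do not increase when $D$ increases. The matrix $D^{1/2}AH^{-1}A^TD^{1/2}$ has eigenvalues in $[0,1]$ and rank at most $d$. Its diagonal entries are the *leverage scores* $D_i\sigma_i^2$. Therefore

$$AH^{-1}A^T\preceq D^{-1},\qquad D_i\sigma_i^2\le1,\qquad \sum_iD_i\sigma_i^2\le d. \tag{2.1}$$

DEFINITION. An interior pair is *$(D,r)$-scaled* if

$$g_i\ge\sqrt r\,\sigma_i(D),\qquad u_i\ge\sqrt r\,D_i\sigma_i(D),\qquad i=1,\dots,m. \tag{2.2}$$

By (2.1), an interior pair with all $u_ig_i\ge r$ is $(D,r)$-scaled for $D_i=u_i/g_i$.

Throughout this section $(x^0,u^0)$ is a $(D,r)$-scaled pair, $g^0=g(x^0)$, and $H$ has been factorized. We are given positive targets $w_1,\dots,w_m$ with sum $\omega$, and numbers $G$ and $\chi\ge2$ such that

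$$G\ge\max\{u^{0T}g^0,\ 24\omega\},\qquad G^2\le\chi^2r\omega. \tag{2.3}$$

Our aim is to find an interior pair with

$$u_ig_i\ge w_i\quad(i=1,\dots,m),\qquad u^Tg\le36\omega. \tag{2.4}$$

We first express this as a problem on the simplex

$$Z=\{z=(p,q)\in\mathbb R^m_+\times\mathbb R^m_+:\ g^{0T}p+u^{0T}q\le2G\}.$$

Here $p$ is a guess at the multipliers and $q$ is a guess at the constraint values. One solve produces

$$x[z]=x^0+H^{-1}A^T\bigl(p-u^0+D(q-g^0)\bigr),\qquad g[z]=g(x[z]),\qquad u[z]=p+D(q-g[z]).$$

Since $A^T(u[z]-u^0)=Q(x[z]-x^0)$, the point $(x[z],u[z])$ is a pair.

Put $W=4\omega$ and $\theta=3W/G\le\frac12$, and define

$$F(z)=\bigl(g[z],\ D(q-g[z])\bigr),\qquad \phi_i(p)=\frac{4w_i}{p_i+\theta u_i^0},$$

$$\Gamma(\hat z,z)=(\hat z-z)^TF(\hat z)+p^T\phi(\hat p). \tag{2.5}$$

LEMMA 2.1. *Suppose that $\bar z\in Z$ satisfies $\Gamma(\bar z,z)\le3W$ for all $z\in Z$. Then*

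$$(x,u)=\frac{(x[\bar z],u[\bar z])+2\theta(x^0,u^0)}{1+2\theta}$$

*is an interior pair satisfying* (2.4).

PROOF. Write $\bar g=g[\bar z]$ and $\bar u=u[\bar z]$, so that $F(\bar z)=(\bar g,\bar u-\bar p)$. Let $\theta'\ge0$ be the least number such that

$$\bar g-\phi(\bar p)\ge-\theta'g^0,\qquad \bar u-\bar p\ge-\theta'u^0.$$

The maximum of $\Gamma(\bar z,\cdot)$ on $Z$ is then $\bar z^TF(\bar z)+2G\theta'$. Also

$$\bar z^TF(\bar z)=\bar u^T\bar g+(\bar q-\bar g)^TD(\bar q-\bar g)\ge\bar u^T\bar g.$$

Hence $\bar u^T\bar g+2G\theta'\le3W$.

The average of $(x[\bar z],\bar u)$ and $(x^0,u^0)$ with weights proportional to $1$ and $\theta'$ is feasible, so its gap is non-negative. Convexity of the gap gives $\bar u^T\bar g+G\theta'\ge0$. Comparing the two inequalities, we obtain $\theta'\le3W/G=\theta$.

It follows that the stated pair has $g\ge\phi(\bar p)/2>0$ and $u\ge(\bar p+\theta u^0)/2>0$, so $u_ig_i\ge w_i$. By convexity its gap is at most $3W+2\theta G=36\omega$. ∎

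We identify $z\in Z$ with its barycentric coordinates

$$y_i=\frac{g_i^0p_i}{2G},\qquad y_{m+i}=\frac{u_i^0q_i}{2G}\quad(i=1,\dots,m),\qquad y_0=1-\sum_{j\ge1}y_j.$$

Then $A^T(p\pm Dq)=B_\pm y$, where $B_\pm$ has columns $0$, $2Ga_i/g_i^0$ and $\pm2GD_ia_i/u_i^0$. Write $B_j$ for the $j$th column of $B_+$. By (2.2) and (2.3),

$$B_j^TH^{-1}B_j\le L^2,\qquad\text{where }L^2=4G^2/r\le\chi^2W. \tag{2.6}$$

The results of earlier solves give an approximation to $F$ which can be evaluated without further solves. Let $V\subset\mathbb R^n$ be a subspace with $H$-orthonormal basis $v_1,v_2,\dots$, and suppose the vectors $Av_k$ are stored. Let $\Pi=\sum_kv_kv_k^TH$ be the $H$-orthogonal projection on $V$, and put

$$x_V[z]=x^0+\Pi(x[z]-x^0)=x^0+\sum_kv_k(Av_k)^T\bigl(p-u^0+D(q-g^0)\bigr).$$

Define $g_V$, $F_V$ and $\Gamma_V$ by using $x_V[z]$ in place of $x[z]$.

The matrix $M=A\Pi H^{-1}A^T$ is symmetric, and $0\preceq M\preceq D^{-1}$ by (2.1). The quadratic part of $z^TF_V(z)$ is

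$$p^TMp+q^T(D-DMD)q\ge0.$$

Since each $\phi_i$ is convex, $\Gamma_V$ is convex in its first argument. It is affine in its second argument. Taking $V=\mathbb R^n$ shows that the same is true of $\Gamma$.

For probability vectors put

$$\mathrm{KL}(y,y')=\sum_jy_j\log(y_j/y'_j),\qquad h(y,y')^2=\sum_j\bigl(\sqrt{y_j}-\sqrt{y'_j}\bigr)^2.$$

We use the standard inequalities $\mathrm{KL}\ge h^2$ and $\mathrm{KL}(y,y')\ge\frac12\|y-y'\|_1^2$. Set

$$\Lambda=\log(2m+1),\qquad \ell=\log_2(\chi\Lambda)\ge1,\qquad \delta=\frac1{5\chi\ell}.$$

The *ball* about a positive probability vector $y'$ is the compact convex set $\{y:\mathrm{KL}(y,y')\le\delta\}$.

LEMMA 2.2. *For any $V$ and any ball $\mathcal B$, one can find without solves a point $\hat z\in\mathcal B$ such that $\Gamma_V(\hat z,z)\le2W$ for all $z\in\mathcal B$.*

Such a point exists by the minimax theorem, because $\Gamma_V(z,z)=p^T\phi(p)\le W$. A constructive proof is given in the Appendix.

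For $\xi\in\mathbb R^{2m+1}$ put $\Phi(\xi)=\log\sum_je^{\xi_j}$ and $y(\xi)=\nabla\Phi(\xi)$. The extrapolation generates *centres* $y^t=y(\xi^t)$, with corresponding points $z^t\in Z$ and values $\Phi_t=\Phi(\xi^t)$. It starts with $V=\{0\}$, $t=0$ and $\xi^0=0$, so that $\Phi_0=\Lambda$.

(a) Adjoin $x[z^t]-x^0$ to $V$. Apply Lemma 2.2 to the ball about $y^t$, obtaining $\hat z$. Compute $x[\hat z]$ and the vector $\gamma$ such that $\gamma^Ty=\Gamma(\hat z,z)-3W$ on $Z$. Adjoin $x[\hat z]-x^0$ to $V$.

(b) If some $\lambda\ge0$ gives $\Phi(\xi^t+\lambda\gamma)\le\Phi_t-\delta$, put $\xi=\xi^t+\lambda\gamma$. Otherwise call the step *null* and return to (a).

(c) While $\Phi(\xi)\ge0$ and some $s\le t$ satisfies $h(y(\xi),y^s)^2>3(\Phi_s-\Phi(\xi))$, replace $\xi$ by $(\xi+\xi^s)/2$.

(d) If $\Phi(\xi)<0$, stop. Otherwise put $\xi^{t+1}=\xi$, increase $t$ by one, and return to (a).

The purpose of (c) is to ensure that a single vector of small mass dominates all the centres.

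LEMMA 2.3. *There are at most $1+\Lambda/\delta$ centres, and at most $1+\Lambda/\delta$ replacements in* (c) *altogether. Moreover,*

$$Y:=\sum_j\max_ty_j^t=O(\Lambda\ell^2).$$

PROOF. Writing $h=h(y(\xi),y^s)$, we have

$$\Phi\Bigl(\frac{\xi+\xi^s}2\Bigr)=\frac{\Phi(\xi)+\Phi_s}2+\log\Bigl(1-\frac{h^2}2\Bigr)\le\frac{\Phi(\xi)+\Phi_s-h^2}2.$$

Thus a replacement lowers $\Phi$ by more than $\Phi_s-\Phi(\xi)$, which is at least $\delta$. Every non-null step also lowers $\Phi$ by at least $\delta$. This proves the first two statements.

On leaving (c) we have arranged that the centres satisfy

$$h(y^s,y^t)^2\le3(\Phi_s-\Phi_t),\qquad s<t. \tag{2.7}$$

We now use the dyadic argument of Rademacher and Menshov. Let $t_*$ be the last index. For $2^l\le t_*$ put

$$E_{l,j}=\max_{k\ge0:\ (k+1)2^l\le t_*}\Bigl|\sqrt{y_j^{(k+1)2^l}}-\sqrt{y_j^{k2^l}}\Bigr|.$$

Bounding the maximum of the squares by their sum, and telescoping (2.7), gives $\sum_jE_{l,j}^2\le3\Lambda$. The binary expansion of $t$ gives $\sqrt{y_j^t}\le\sqrt{y_j^0}+\sum_lE_{l,j}$. Since $t_*\le5\chi\ell\Lambda$, there are $O(\ell)$ values of $l$. The triangle inequality yields $\sqrt Y\le1+O(\ell)\sqrt{3\Lambda}$. ∎

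THEOREM 2.1. *Let $(x^0,u^0)$ be $(D,r)$-scaled and let* (2.3) *hold. Then the extrapolation finds an interior pair satisfying* (2.4) *with*

$$T=O(\chi\Lambda\ell)$$

*solves, all with the same matrix $H$.*

PROOF. Each pass through (a) needs a bounded number of solves. By Lemma 2.3 there are $O(\chi\Lambda\ell)$ non-null steps, so it remains to count the null steps.

Consider a null step, with ball $\mathcal B$ about $y^t$. We claim that $\gamma^Ty'\ge0$ for some $y'\in\mathcal B$. Suppose not, and put $y_\lambda=y(\xi^t+\lambda\gamma)$. Then

$$\mathrm{KL}(y_\lambda,y^t)=\lambda\gamma^Ty_\lambda+\Phi_t-\Phi(\xi^t+\lambda\gamma).$$

If the left side equals $\delta$ for some $\lambda\ge0$, that $\lambda$ passes the test in (b). Otherwise $y_\lambda$ stays in the compact set $\mathcal B$. The derivative $\gamma^Ty_\lambda$ of $\Phi(\xi^t+\lambda\gamma)$ is then bounded above by a negative constant, and every large $\lambda$ passes the test. In either case the step is not null, which proves the claim.

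Let $V$ be the subspace used in Lemma 2.2 at this step, and let $z'$ correspond to $y'$. We have $\Gamma(\hat z,z')\ge3W$ and $\Gamma_V(\hat z,z')\le2W$. With $e=x[\hat z]-x_V[\hat z]$ this gives

$$W\le(\hat z-z')^T(Ae,-DAe)=e^TB_-(\hat y-y').$$

In particular $e\ne0$. Put $v=e/(e^THe)^{1/2}$. Since $x[z^t]-x^0\in V$,

$$e=(I-\Pi)H^{-1}B_+(\hat y-y^t),\qquad (e^THe)^{1/2}=v^TB_+(\hat y-y^t).$$

Therefore

$$W\le\bigl(v^TB_+(\hat y-y^t)\bigr)\bigl(v^TB_-(\hat y-y')\bigr). \tag{2.8}$$

Let $R=\sum_jy_j^t(v^TB_j)^2$. For $y\in\mathcal B$ put $\zeta_j=\sqrt{y_j}-\sqrt{y_j^t}$. Then $y_j-y_j^t=2\zeta_j\sqrt{y_j^t}+\zeta_j^2$ and $\sum_j\zeta_j^2\le\delta$. The Cauchy–Schwarz inequality and (2.6) give

$$|v^TB_\pm(y-y^t)|\le2\sqrt{\delta R}+L\delta.$$

Both $\hat y$ and $y'$ lie in $\mathcal B$, so (2.8) implies $W\le2(2\sqrt{\delta R}+L\delta)^2$. As $L\delta\le\sqrt W/5$, we obtain

$$R\ge\frac W{16\delta}. \tag{2.9}$$

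The vector $v$ is $H$-orthogonal to $V$, and it belongs to the enlarged subspace at the end of (a). The vectors $v$ from different null steps are therefore $H$-orthonormal. Bessel's inequality gives $\sum_v(v^TB_j)^2\le L^2$ for each $j$. Hence the sum of $R$ over all null steps is at most $L^2Y$. By (2.9), (2.6) and Lemma 2.3, the number of null steps is at most

$$16\delta\chi^2Y=O(\chi\Lambda\ell).$$

The method therefore stops. At that point every component of $\xi$ is negative. Also $\xi$ is a non-negative combination of the vectors $\gamma$, with known coefficients which are not all zero. Let $\bar z$ be the average of the corresponding points $\hat z$ with these weights. Convexity gives $\Gamma(\bar z,z)<3W$ on $Z$, and Lemma 2.1 applies. ∎

THEOREM 2.2. *Let $\rho\ge1$, and let an interior pair satisfy*

$$u_ig_i\ge r\quad(i=1,\dots,m),\qquad u^Tg\le36mr. \tag{2.10}$$

*Then one factorization and $O(\sqrt{m\rho}\log^2(2m\rho))$ solves give, deterministically, an interior pair satisfying* (2.10) *with $r/\rho$ in place of $r$.*

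PROOF. Apply Theorem 2.1 with $D_i=u_i/g_i$, $w_i=r/\rho$, $G=36mr$ and $\chi=36\sqrt{m\rho}$. ∎

Points of the trajectory satisfy (2.10), and the theorem can be applied repeatedly. Thus $k$ factorizations reduce $r$ to $\varepsilon r$ with $k\sqrt m\,\varepsilon^{-1/(2k)}$ solves, up to logarithmic factors.

REMARK 2.1. With the method of the Appendix, the auxiliary work in Theorem 2.1 consists of $O((m+n)T^3)$ elementary operations, $O(T)$ line searches, and $O(T^2)$ minimizations of a separable convex function over a ball. Apart from non-negativity, a ball is described by two constraints, both separable. We treat the line searches and these minimizations as exact.

## 3. A scaling governed by the rank

The cost of Theorem 2.1 depends on the ratio of the gap to $r$. For the scaling used above this ratio is of order $m$. We now bring it down to about $d$.

The construction is related to Lewis weights [3, 12]. It is simple here because (2.2) is preserved when $g$ or $u$ is increased. The inequalities can therefore be met at different pairs, and those pairs averaged.

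An *estimate* at $D$ is a set of numbers $s_i$ with $\sigma_i(D)\le s_i\le2\sigma_i(D)$.

REMARK 3.1. Estimates are cheap if randomization is allowed, as in [19]. Let $H=CC^T$ and let $\zeta$ be a standard normal vector. Then $(AC^{-T}\zeta)_i$ is normal with variance $\sigma_i^2$. By the usual chi-squared tail bounds, the mean squares from $O(\log(2m/\pi))$ such solves are all within a factor 2 of the $\sigma_i^2$, with probability at least $1-\pi$. Twice these means may be taken as the $s_i^2$. Alternatively, the $\sigma_i$ can be computed exactly in $O(mn^2)$ operations.

Fix $\rho\ge2$ and put

$$K=1+\lceil\log_\rho(m/d)\rceil,\qquad \nu=4\rho^2K^2d.$$

DEFINITION. An interior pair has *level* $\omega$ if its gap is at most $36\omega$ and it is $(D,\omega/\nu)$-scaled for a known $D$.

LEMMA 3.1. *Suppose that a routine returns an interior pair satisfying* (2.4) *for any positive targets with sum $\omega$. Then $K$ calls, $K-1$ factorizations and $K-1$ estimates give a pair of level $\omega$.*

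PROOF. Define $t>0$ by $\omega=4\rho^2t^2d$. Make the first call with $w_i=\omega/m$. Denote its results by $u^1,g^1$, and set $D_i=(u_i^1/t)^2$.

Now perform the following round $K-1$ times. Factorize $H$ and obtain an estimate at the current $D$. By (2.1), the numbers $\rho^2t^2D_is_i^2$ have sum at most $\omega$. Increase them equally until their sum is $\omega$, and call the routine with these targets. For each $i$ such that the returned pair has $g_i<ts_i$, multiply $D_i$ by $\rho^2$.

Let $D^*$ be the final matrix and $\sigma_i^*=\sigma_i(D^*)$. Since $D$ only increases, every estimate used satisfies $s_i\ge\sigma_i^*$. Fix $i$.

We first show that some returned pair has $u_i\ge tD_i^*\sigma_i^*$. If $D_i$ was never changed, then $u_i^1=t\sqrt{D_i^*}\ge tD_i^*\sigma_i^*$ by (2.1). Otherwise, in the last round which changed it we had $u_ig_i\ge t^2D_i^*s_i^2$ and $g_i<ts_i$. This gives $u_i>tD_i^*s_i$.

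Next we show that some returned pair has $g_i\ge t\sigma_i^*$. This is immediate if $D_i$ was left unchanged in some round. Otherwise

$$\sqrt{D_i^*}=\frac{\rho^{K-1}u_i^1}t\ge\frac md\cdot\frac\omega{m\,t\,g_i^1}\ge\frac t{g_i^1},$$

and so $g_i^1\ge t/\sqrt{D_i^*}\ge t\sigma_i^*$.

The average of the $K$ returned pairs is therefore $(D^*,t^2/K^2)$-scaled, and $t^2/K^2=\omega/\nu$. Its gap is at most $36\omega$ by convexity. ∎

THEOREM 3.1. *Let $\rho\ge2$ and $0<\varepsilon\le1$. Let $(x^0,u^0)$ be an interior pair with gap $G_0$, and put $\kappa=G_0/(m\min_iu_i^0g_i^0)$. Then an interior pair with gap at most $\varepsilon G_0$ can be found with*

$$N=O\bigl(K\lceil\log_\rho(2m\kappa/\varepsilon)\rceil\bigr)$$

*factorizations, at most $N$ estimates, and*

$$O\bigl(NK\rho^{3/2}\sqrt d\,\log^2(m\rho)\bigr)$$

*further solves. The method is deterministic once the estimates are supplied.*

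PROOF. A *phase* starts from a scaled pair. It factorizes the corresponding $H$ and applies Lemma 3.1, using Theorem 2.1 at that pair as the routine. We shall always be able to take

$$\chi=37\sqrt{\nu\rho}=74K\rho^{3/2}\sqrt d.$$

A phase then uses $K$ factorizations, fewer than $K$ estimates, and $O(K\chi\log^2(m\rho))$ solves. It remains to show that $O(\lceil\log_\rho(2m\kappa/\varepsilon)\rceil)$ phases suffice.

From a pair of level $\omega$, one phase gives a pair of level $\omega/\rho$. Indeed (2.3) holds with $G=37\omega$, $r=\omega/\nu$ and target sum $\omega/\rho$.

To obtain a first pair with a level, we begin with an artificial linear term in the objective, as in [12]. Put $\omega_0=\min_iu_i^0g_i^0$. Run the construction of Lemma 3.1 with $\omega=\omega_0$, letting the routine return $x^0$ and the multipliers $w_i/g_i^0$. The proof of the scaling inequalities used only positivity and $u_ig_i\ge w_i$, so it still applies. The averaged multipliers $v$ satisfy

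$$v^Tg^0=\omega_0,\qquad v_ig_i^0\ge\frac{\omega_0}{mK}.$$

Consequently $v\le u^0\le m^2K\kappa\,v$. Define

$$v^j=\min(\rho^jv,u^0),\qquad c_j=A^Tv^j-Qx^0,\qquad \omega_j=\rho^j\omega_0,$$

where the minimum is componentwise. Then $(x^0,v)$ has level $\omega_0$ for the problem with linear term $c_0$.

Suppose that $(x,u)$ has level $\omega_j$ for $c_j$. The point $(x^0,v^j)$ is a feasible pair for the same problem, with gap at most $\omega_j$. Hence (1.4) gives $v^{jT}g(x)\le37\omega_j$. Since $v^j\le v^{j+1}\le\rho v^j$, the point

$$(x,\ u+v^{j+1}-v^j)$$

is a pair for $c_{j+1}$ with gap at most $37\omega_{j+1}$, and it is still $(D,\omega_j/\nu)$-scaled. Thus (2.3) holds with $G=37\omega_{j+1}$, $r=\omega_j/\nu$ and target sum $\omega_{j+1}$. One phase gives a pair of level $\omega_{j+1}$ for $c_{j+1}$.

After $J=\lceil\log_\rho(m^2K\kappa)\rceil$ phases we have $v^J=u^0$, so $c_J=c$. Since $\omega_0\le G_0$, a further $J+\lceil\log_\rho(36/\varepsilon)\rceil$ descending phases reduce the gap to at most $\varepsilon G_0$. ∎

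On the trajectory $\kappa=1$. Taking first $\rho=2$ and then $\rho=\max\{2,d^{\eta/2}\}$ gives the following.

COROLLARY. *Start from a point of the trajectory, and allow one estimate at each factorization.*

(i) *The gap can be reduced by a factor $\varepsilon$ with $O(\log(2m/d)\log(2m/\varepsilon))$ factorizations and $O(\sqrt d\log^4(2m)\log(2m/\varepsilon))$ solves.*

(ii) *Fix $\eta>0$, and suppose that $m$ and $1/\varepsilon$ are bounded by a fixed power of $d$. Then $O(1)$ factorizations and $O(d^{1/2+\eta})$ solves suffice.*

## 4. The number of solves which are necessary

We now show that no form of extrapolation can make substantially better use of the factorization in Theorem 2.2.

Consider a method for a linear program which is given $b$, $c$ and the point of the trajectory with $r=1$. An *operation* is a product with $A$ or $A^T$, or a substitution with the factors of the Newton matrix at that point. The method may be randomized, and may do unlimited computation between operations.

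The proof uses rotational invariance, as is usual in lower bounds for matrix–vector products (see [1]). It also uses repeated constraints to position the trajectory, as in [5]. We write $e_1$ for the first coordinate vector and $\mathbf e$ for a vector of ones.

LEMMA 4.1. *Let $k\ge3$ be odd, and let $S$ be uniformly distributed among the orthogonal $k\times k$ matrices with determinant $-1$.*

(i) *With probability at least $9/10$, the equation $(I-S)y=e_1$ has a solution with $\|y\|_2\le5\sqrt k$.*

(ii) *A method making at most $k-2$ products with $S$ or $S^T$ finds $y$ with $\|(I-S)y-e_1\|_2<1/(10\sqrt k)$ with probability at most $1/10$.*

PROOF. A uniformly distributed rotation in odd dimension has a fixed unit vector $\zeta$, which is uniformly distributed up to sign. The density of a coordinate of a uniform unit vector is at most $\sqrt k/2$. Hence $|\zeta_1|\ge1/(10\sqrt k)$ with probability at least $9/10$.

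For (i), apply this to the rotation $(I-2e_1e_1^T)S$. Its fixed vector satisfies $(I-S)\zeta=2\zeta_1e_1$, so we may take $y=\zeta/(2\zeta_1)$.

For (ii), let $S$ be uniform on the whole orthogonal group. Append one product to evaluate the residual. Each product discloses the image under $S$ of one vector, so after $k-1$ products $S$ is known only on a proper subspace. By invariance, the restriction of $S$ to the orthogonal complement is conditionally a uniform isometry onto the complement of the image. The answers, and hence the residual, are therefore independent of $\det S$.

When $\det S=1$, the fixed vector of $S$ satisfies $\zeta^T(I-S)=0$, and every residual is at least $|\zeta_1|$. The event in (ii) then has probability at most $1/10$. By independence the same holds when $\det S=-1$. ∎

THEOREM 4.1. *Let $m\ge2n$ and $\rho\ge20$. Suppose that a method uses at most*

$$\frac{\min\{n,\sqrt{m\rho}\}}{200}-5$$

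*operations. Then there is a linear program with $n$ variables and $m$ constraints on which it finds a feasible $x$ with objective error at most $m/\rho$ with probability at most $1/5$.*

PROOF. Put $M=\min\{n,\sqrt{m\rho}\}/200$. We may assume $M\ge5$. Choose an odd $k$ with $M-2\le k<M$, so that the method uses at most $k-3$ operations. Put

$$N=\lfloor(m-n-2k+2)/3\rfloor\ge m/10,\qquad \lambda=N/(20k).$$

Take $S$ as in Lemma 4.1. For variables $v,\tau\in\mathbb R^k$ and $\alpha,\beta\in\mathbb R$, impose the $4k$ constraints

$$\tau\pm(I+S)v\ge0,\qquad \alpha\mathbf e\pm\bigl((I-S)v-\beta\lambda e_1\bigr)\ge0,$$

and $N$ copies of each of

$$\alpha\ge0,\qquad 1-\beta\ge0,\qquad 1+\frac{2(k-\mathbf e^T\tau)}N\ge0.$$

Add $n-2k-2$ further variables, each constrained to be non-negative. Add at most two more copies of $\alpha\ge0$ to make $m$ constraints in all.

Let the objective be the sum of the constraint functions. Up to a constant it is

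$$N'\alpha+N(1-\beta)+(\text{sum of the further variables}),\qquad N'\ge N. \tag{4.1}$$

Take $v=0$, $\tau=\mathbf e$, $\alpha=1$, $\beta=0$, and the further variables equal to 1. Every constraint function then equals 1, so with $u=\mathbf e$ this is the point of the trajectory for $r=1$. Neither this point nor $b$ nor $c$ depends on $S$.

The matrix $A$ has full column rank, and the Newton matrix is $A^TA$. Because

$$\|(I+S)v\|_2^2+\|(I-S)v\|_2^2=4\|v\|_2^2,$$

this matrix depends on $S$ only through $S^Te_1$. A product with $A$ or $A^T$ needs one product with $S$ or $S^T$. The whole method can therefore be simulated with at most $k-2$ such products.

Suppose the event in Lemma 4.1(i) occurs, and put $v=\lambda y$. Then $\|(I+S)v\|_1\le10k\lambda=N/2$. We may therefore take $\tau=|(I+S)v|$, $\alpha=0$ and $\beta=1$, and the minimum of (4.1) is zero.

In this case a feasible point with error at most $m/\rho$ has $\alpha\le10/\rho$ and $\beta\ge1/2$. Its components satisfy

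$$\Bigl\|(I-S)\frac v{\beta\lambda}-e_1\Bigr\|_2\le\frac{\sqrt k\,\alpha}{\beta\lambda}\le\frac{4000\,k^{3/2}}{m\rho}<\frac1{10\sqrt k}.$$

By the two parts of Lemma 4.1, the probability of success averaged over $S$ is at most $1/5$. Some fixed $S$ therefore has the stated property. ∎

REMARK 4.1. Theorem 2.2, applied with $36\rho$ in place of $\rho$, attains the error $m/\rho$. Alternatively, $n$ products disclose $A$ completely. Thus, for $m\ge2n$ and $\rho\ge20$, the worst-case number of operations for this task is $\min\{n,\sqrt{m\rho}\}$ up to a factor $O(\log^2(2m\rho))$. The lower bound concerns only the factorization at the starting point. We do not know whether the bound $k\sqrt m\,\varepsilon^{-1/(2k)}$ is optimal for $k\ge2$ freely chosen factorizations.

## Appendix

We prove Lemma 2.2 by the prox-method of Nemirovski [14], treating the separable terms implicitly as in [6].

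PROOF OF LEMMA 2.2. Put

$$P(z)=(g_V[z],-Dg_V[z]),\qquad \psi(z)=\tfrac12q^TDq-4\sum_iw_i\log(p_i+\theta u_i^0),\qquad E=P+\nabla\psi.$$

Then $\psi$ is separable and convex, and

$$\Gamma_V(\hat z,z)=E(\hat z)^T(\hat z-z)+\hat p^T\phi(\hat p)\le E(\hat z)^T(\hat z-z)+W. \tag{A.1}$$

Write $\Delta(z,z')=L^2\,\mathrm{KL}(y,y')$. Starting with $z_0$ at the centre of $\mathcal B$, define

$$\hat z_k=\arg\min_{z\in\mathcal B}\{P(z_k)^Tz+\psi(z)+\Delta(z,z_k)\},$$

$$z_{k+1}=\arg\min_{z\in\mathcal B}\{E(\hat z_k)^Tz+\Delta(z,z_k)\}.$$

These points have positive barycentric coordinates, because the entropy has infinite slope at zero. For every $z\in\mathcal B$, the optimality conditions give

$$\bigl(P(z_k)+\nabla\psi(\hat z_k)\bigr)^T(\hat z_k-z_{k+1})\le\Delta(z_{k+1},z_k)-\Delta(z_{k+1},\hat z_k)-\Delta(\hat z_k,z_k),$$

$$E(\hat z_k)^T(z_{k+1}-z)\le\Delta(z,z_k)-\Delta(z,z_{k+1})-\Delta(z_{k+1},z_k).$$

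Let $a$ and $a'$ be the differences of barycentric coordinates corresponding to $\hat z_k-z_k$ and $\hat z_k-z_{k+1}$. By (2.6),

$$\begin{aligned}\bigl(P(\hat z_k)-P(z_k)\bigr)^T(\hat z_k-z_{k+1})&=(B_-a')^T\Pi H^{-1}B_+a\\&\le L^2\|a\|_1\|a'\|_1\\&\le\Delta(\hat z_k,z_k)+\Delta(z_{k+1},\hat z_k).\end{aligned}$$

Adding the three inequalities gives

$$E(\hat z_k)^T(\hat z_k-z)\le\Delta(z,z_k)-\Delta(z,z_{k+1}).$$

Let $J=\lceil\chi^2\delta\rceil\le\chi$, and let $\hat z\in\mathcal B$ be the mean of $\hat z_0,\dots,\hat z_{J-1}$. Summing over $k$, and using (A.1) and the convexity of $\Gamma_V(\cdot,z)$, we obtain

$$\Gamma_V(\hat z,z)\le W+L^2\delta/J\le2W.\qquad∎$$

Each of the $J$ iterations takes $O(m(1+\dim V))$ operations and two separable minimizations. This gives the count in Remark 2.1.
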